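# Convergence Thresholds for Preconditioned Gradient Subspace Iterations with Vector-wise Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

One way to choose the step sizes in a preconditioned gradient subspace iteration is to give each Ritz vector its own exact line search. This paper asks what is lost, and whether anything can be gained, by doing so instead of optimizing all steps jointly. Let $\gamma$ be the relative error of the preconditioner, and let $\omega$ be the spread of the wanted reciprocal eigenvalues divided by the positive gap between them and the rest. We prove that the method converges linearly near the solution for every preconditioner of quality $\gamma$ if and only if $\gamma^2(1+2\omega)<1$. The estimates are cluster robust, and for $\gamma(1+\omega)\le1$ they give the asymptotic factor known for the jointly optimized method. Above a further explicit threshold, and provided two particular eigenvalues are simple, the method fails on an open set of preconditioners and initial subspaces.

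The mechanism behind the failure can also accelerate the iterations. Suppose that $\omega>0$, the first unwanted eigenvalue is simple and is not the only one, and all Ritz vectors but the last are exact. Then a specific, arbitrarily small perturbation of the exact preconditioner yields a bound on the asymptotic factor arbitrarily close to the conjugate gradient one. This holds with probability tending to one as a random initial error is scaled to zero.

## 1 Introduction

We consider the iterative computation of the $n$ smallest eigenvalues of

$$Lu=\lambda Mu,\tag{1}$$

where $L$ and $M$ are symmetric positive definite and act in a Euclidean space $\mathcal E$ of dimension $N>n$.

A preconditioned gradient subspace iteration moves each of $n$ Ritz vectors along its preconditioned residual and then applies the Rayleigh-Ritz method. The existing theory covers step sizes prescribed in advance, and steps optimized jointly through an eigenvalue problem of size $2n$. The most obvious choice, an exact line search for each vector separately, is in neither class. It needs no spectral bounds and no projected problem larger than $n\times n$. Ovtchinnikov [13], who established cluster robust estimates for the jointly optimized methods, noted that this scheme had been used successfully in [6] but lacked a convergence proof. We know of no later proof for a general preconditioner.

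This paper asks how the separate searches compare with the joint one. One might expect them to be a little slower. In fact they can match the estimate of [13], fail to converge, or be faster by an order in the condition number. All three effects come from the component of the preconditioned residual along the leading eigenvectors. The line search is rewarded for moving in that direction and therefore overshoots, and the Rayleigh-Ritz method then discards the reward. Thus the danger for this scheme is a widely spread group of wanted eigenvalues, while clusters within the group are harmless.

Sections 2 and 3 review earlier work, and Section 4 states the results. Following [13], we obtain cluster robustness by working with sums of eigenvalues. The technical arguments are in the appendix.

## 2 Line search for a single vector

We use the reciprocals $\mu_0\ge\dots\ge\mu_{N-1}$ of the eigenvalues of (1), with $L$-orthonormal eigenvectors $u_j$, and write

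$$\mu(u)=\frac{(Mu,u)}{(Lu,u)},\qquad r(u)=Mu-\mu(u)Lu.$$

A preconditioner is a symmetric operator $K$ with

$$aL^{-1}\le K\le bL^{-1},\qquad a>0,\qquad \gamma=\frac{b-a}{b+a}.\tag{2}$$

Preconditioned steepest descent replaces $u$ by the maximizer of $\mu$ in $\operatorname{span}\{u,Kr(u)\}$. For $K=L^{-1}$ and $\kappa=(\mu_0-\mu_{N-1})/(\mu_0-\mu_1)$, its sharp asymptotic factor for the eigenvalue error is the first of the numbers

$$\left(\frac{\kappa-1}{\kappa+1}\right)^2,\qquad\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2\tag{3}$$

(see [9, §1.3]). The second is the Chebyshev, or conjugate gradient, factor.

For linear systems the slowness of steepest descent is explained by its zigzagging [2]. Relaxing the steps has been observed to destroy the zigzag and speed up the iterations [16]. The second factor in (3) is attained when the reciprocal step sizes are made to follow the arcsine law on the spectral interval [3, 8, 15]. In theorem 3 below, by contrast, every step is the deterministic outcome of an exact line search.

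## 3 Line search in subspace iterations

Let $u_j^i$ and $\mu_j^i$, $j=0,\dots,n-1$, be the Ritz vectors and the decreasingly ordered Ritz values in the iterated subspace $\mathcal I^i$. The subject of this paper is the scheme

$$\mathcal I^{i+1}=\operatorname{span}\{\hat u_j^i\}_{j=0,n-1},\qquad \hat u_j^i\ \text{ maximizes }\mu\text{ in }\operatorname{span}\{u_j^i,Kr(u_j^i)\}.\tag{4}$$

If the $\hat u_j^i$ are linearly dependent, their span is extended to dimension $n$ in any way. The jointly optimized scheme, or block preconditioned steepest descent, instead takes the $n$ leading Ritz vectors in

$$\mathcal I^i+\operatorname{span}\{Kr(u_j^i)\}_{j=0,n-1}.\tag{5}$$

Denote

$$\mathcal I_m=\operatorname{span}\{u_j\}_{j=0,m-1},\qquad E_m^i=\sum_{j=0}^{m-1}(\mu_j-\mu_j^i).$$

For (5) it is proved in [13] that if $k\le m\le n$, $\mu_{k-1}^0>\mu_k$ and $\mu_{m-1}^0>\mu_m$, then $E_k^i$ has asymptotic convergence factor at most

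$$\left(\frac{1-\xi}{1+\xi}\right)^2,\qquad \xi=\frac ab\left(1-\frac{\mu_m}{\mu_{k-1}}\right).\tag{6}$$

Estimates for prescribed steps are given in [5, 11], and later sharp and cluster robust estimates for block methods in [12, 18, 19]. Such results transfer by the minimax principle to methods with larger search spaces. They do not transfer to (4), whose search space has dimension only $n$.

For $K=L^{-1}$, scheme (4) is described in [9, §2.5], where the possibility of an asymptotic estimate is mentioned. Separate small optimizations, with conjugate directions added, also underlie LOBPCG II [10] and the projected method of [17]. The experiments in [17, §5.4] show that convergence can deteriorate severely unless the search directions are first made orthogonal to the iterated subspace. The results below quantify this effect for steepest descent.

## 4 New convergence results

Let $0<k\le m\le n$ and $\mu_{m-1}>\mu_m$. Denote by $\pi$ the $L$-orthogonal projection onto $\mathcal I_m$, put $\bar\pi=I-\pi$, and let

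$$\omega_{k,m}=\frac{\mu_0-\mu_{k-1}}{\mu_{k-1}-\mu_m},\qquad \kappa_{k,m}=\frac{\mu_{k-1}-\mu_{N-1}}{\mu_{k-1}-\mu_m},\qquad q_{k,m}=\frac{b\kappa_{k,m}-a}{b\kappa_{k,m}+a}.$$

The number $q_{k,m}^2$ does not exceed (6). The new parameter is the *overshoot* of the preconditioner,

$$s_{k,m}=\max\left\{\frac{((M-\mu_{k-1}L)\pi d,\pi d)}{((\mu_{k-1}L-M)\bar\pi d,\bar\pi d)}:\ d=KLv,\ 0\ne v\in\bar\pi\mathcal E\right\}.\tag{7}$$

Writing $s=s_{k,m}$ and $\omega=\omega_{k,m}$, we set

$$\chi_{k,m}=\begin{cases}1,& s\le \dfrac1{2+\omega},\\[2mm] \left(1+\dfrac s\omega\right)\dfrac{1-2s}{(1-s)^2},& \dfrac1{2+\omega}<s<\dfrac12.\end{cases}$$

**Theorem 1** *Let $K$ satisfy (2), and let $\mu_{k-1}>\mu_k$, $\mu_{m-1}>\mu_m$ and $s_{m,m}<1/2$. There are positive $c$ and $\epsilon_*$, depending only on $b/a$ and*

$$\Delta=\frac{\min\{\mu_{k-1}-\mu_k,\ \mu_{m-1}-\mu_m\}}{\mu_0-\mu_{N-1}},$$

*such that whenever $\epsilon_i\equiv\sqrt{E_m^i/(\mu_0-\mu_{N-1})}\le\epsilon_*$, scheme (4) satisfies*

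$$E_k^{i+1}\le\left(1-\chi_{k,m}(1-q_{k,m}^2)+c\,\epsilon_i\right)E_k^i.\tag{8}$$

Proof. Apply lemma 1 to each term of the first inequality in lemma 3, and then use the second inequality of lemma 3. □

Taking $k=m$ shows that $E_m^i\to0$ linearly if $E_m^0$ is small enough. Then $\epsilon_i\to0$, and (8) bounds the asymptotic factor of $E_k^i$. The constants $c$ and $\epsilon_*$ do not depend on the dimensions or on the distances between eigenvalues inside the groups.

**Corollary 1** *Let $K$ satisfy (2).*

*(i) If $\gamma^2(1+2\omega_{m,m})<1$, then $s_{m,m}<1/2$.*

*(ii) If also $\gamma(1+\omega_{k,m})\le1$, then the factor in (8) is $q_{k,m}^2+c\,\epsilon_i$.*

Proof. By lemma 1, $s_{k,m}\le\gamma^2\omega_{k,m}/(1-\gamma^2)$. □

**Corollary 2** *Suppose that each $Kr(u_j^i)$ is made $L$-orthogonal to $\mathcal I^i$ before the line search. Then theorem 1 holds with $\chi_{k,m}$ replaced by $1$ and with no condition on the overshoot.*

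Proof. Take $L=I$ (see §A.1) and let $P$ be the orthogonal projection onto $\mathcal I^i$. The modified step is (4) with the preconditioner $(I-P)K(I-P)+aP$. This operator satisfies (2) and commutes with the projection onto the first $m$ Ritz vectors. By lemma 2(a) its overshoot is $O(\epsilon_i^2)$, while $\omega_{k,m}\le1/\Delta$. □

To see what happens beyond these conditions, assume for the rest of the section that $\mu_0>\mu_{n-1}>\mu_n$. For $0<\gamma<1$ and $l\ge n$ define

$$K_{\gamma,l}=(1-\gamma^2)L^{-1}+2\gamma^2u_0u_0^T+\gamma\sqrt{1-\gamma^2}\,(u_0u_l^T+u_lu_0^T).$$

The eigenvalues of $K_{\gamma,l}L$ are $1\pm\gamma$ and $1-\gamma^2$, so (2) holds with $a=1-\gamma$ and $b=1+\gamma$. The overshoot $s_{n,n}$ of $K_{\gamma,l}$ is

$$s=\frac{\gamma^2}{1-\gamma^2}\,\frac{\mu_0-\mu_{n-1}}{\mu_{n-1}-\mu_l}.\tag{9}$$

For $e$ that is $L$-orthogonal to $\mathcal I_n$, let

$$\mathcal I(e)=\mathcal I_{n-1}+\operatorname{span}\{u_{n-1}+e\}.$$

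In this subspace all Ritz vectors but the last are exact.

**Theorem 2** *Let $\mu_0>\mu_{n-1}>\mu_n$ and consider scheme (4).*

*(a) Let $K=K_{\gamma,n}$ and $\mathcal I^0=\mathcal I(\xi u_n)$ with any $\xi\ne0$. If $s\le1/2$, then $E_n^i\to0$ and $E_n^{i+1}/E_n^i\to s^2/(1-s)^2$. If $s>1/2$, then $E_n^i$ does not tend to zero.*

*(b) Let $\mu_{n-1}$ and $\mu_{N-1}$ be simple, and let*

$$\gamma^2\left(1+2\,\frac{\mu_0-\mu_{n-1}}{\mu_{n-1}-\mu_{N-1}}\right)>1.\tag{10}$$

*Then there is a nonempty open set of pairs $(K,\mathcal I^0)$, with $K$ satisfying (2) for this $\gamma$, on which $\mu_{n-1}^i$ stays bounded away from $\mu_{n-1}$.*

Proof. See lemmas 5 and 6. □

For $K_{\gamma,n}$, the inequality $s<1/2$ is equivalent to $\gamma^2(1+2\omega_{n,n})<1$. This condition is therefore necessary and sufficient for local linear convergence of the whole subspace with every preconditioner of quality $\gamma$.

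Condition (ii) of corollary 1 is also the best possible in terms of $\gamma$ and $\omega$. Indeed, take $k=m=n$ and $\mu_n=\mu_{N-1}$, and suppose that (i) holds but (ii) does not. For $K_{\gamma,n}$ the limiting factor in (8) is then $s^2/(1-s)^2>q_{n,n}^2$, and by (a) it is attained.

The restriction can be severe. For the one-dimensional Dirichlet Laplacian, in the limit of fine meshes, (10) becomes $\gamma^2>1/(2n^2-1)$. Failure on an open set is thus possible with $b/a=2.3$ for $n=2$, and with $b/a=1.16$ for $n=10$. On the other hand, theorem 1 allows any $b/a$ when $KL$ comes close enough to leaving $\mathcal I_m$ invariant.

The last result shows that a small positive overshoot can be much better than none.

**Theorem 3** *Let $\mu_0>\mu_{n-1}>\mu_n>\mu_{n+1}$, $\kappa=\kappa_{n,n}$ and $K=K_{\gamma,n}$. Suppose that $\gamma>0$ is so small that*

$$s<\frac12,\qquad \vartheta\equiv s\,\frac{\mu_{n-1}-\mu_n}{\mu_n-\mu_{n+1}}<\frac16.$$

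*Let $v$ be a random vector with a density in the $L$-orthogonal complement of $\mathcal I_n$, and let $\mathcal I^0=\mathcal I(\varrho v)$. Then, with probability tending to $1$ as $\varrho\to0$, scheme (4) satisfies*

$$\limsup_{i\to\infty}\,(E_n^i)^{1/i}\le\exp\left(-2\sqrt{1-6\vartheta}\int_0^{1-2s}\frac{dz}{\sqrt{(1-z)(\kappa-z)}}\right).\tag{11}$$

Proof. We use the notation of §A.6 and work on the event described in lemma 11. There $E_n^i$ is of the order of $|y^i|=y_1^i/w_1^i$, so it has the same exponential rate as $y_1^i$. Since $\rho\ge1-s$, we have $|\rho-1|\le\rho-(1-2s)$, and (16) gives

$$\log\frac{y_1^{i+1}}{y_1^i}\le2\log\left(1-\frac{1-2s}{\rho(w^i)}\right)+o(1)=-2\int_0^{1-2s}\frac{dz}{\rho(w^i)-z}+o(1).$$

The last integral is a continuous function of $w^i$ on the closed simplex. Averaging over $i$, and applying lemma 8 to each weak limit of the empirical measures, gives (11). □

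As $\gamma\to0$, the right-hand side of (11) tends to the conjugate gradient factor in (3). For all admissible $\gamma$ it is at most

$$\exp\left(-\frac{4\sqrt{1-6\vartheta}\,(1-\sqrt{2s})}{\sqrt\kappa}\right).$$

**Remark 1** With the same preconditioner and initial subspaces, scheme (5) has no such acceleration. Its error obeys lemma 4 with $t=0$. Hence $e^{i+1}=Se^i+O(\|e^i\|^3)$, where $S$ is the steepest descent step for $Ae=0$. The ratio $Q(e)=\|Se\|_A^2/\|e\|_A^2$ is Lipschitz on the unit sphere, and its maximum is the first number in (3). The identity $(S^2e,e)_A=\|Se\|_A^2$ and the Cauchy inequality give $Q(Se)\ge Q(e)$.

Therefore $Q(e^{i+1})\ge Q(e^i)-O(\|e^i\|^2)$ while $Q(e^i)$ stays away from zero, and these losses sum to $O(\varrho^2)$. So on an open set of $v$, and for small $\varrho$, the factor of (5) is as close as we please to $((\kappa-1)/(\kappa+1))^2$.

**Remark 2** Theorem 3 describes a property of scheme (4) and does not supply a practical preconditioner, because $K_{\gamma,n}$ involves $u_n$. It gives no bound on the length of the transient phase. We do not know whether it extends to initial subspaces whose leading Ritz vectors are inexact. Theorem 1 is local, whereas the estimates of [13] for (5) need only the inequalities stated before (6).

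## A Proofs

### A.1 Notation

The substitution $u\to L^{1/2}u$, $M\to L^{-1/2}ML^{-1/2}$, $K\to L^{1/2}KL^{1/2}$ lets us assume $L=I$. The iterations are unaffected by shifts of $M$ and by positive scalings of $M$ or $K$. In §§A.2–A.4 we therefore take $\mu_0=1$, $\mu_{N-1}=0$ and $a=1$.

We write $t=\gamma^2/(1-\gamma^2)$, $\bar P=I-P$ for a projection $P$, and $\|\cdot\|_F$ for the Frobenius norm. For $j<m$, $A_j$ is the restriction of $\mu_jI-M$ to $\bar\pi\mathcal E$.

### A.2 An auxiliary result for one search direction

**Lemma 1** *Let $j<m$ and $0\ne v\in\bar\pi\mathcal E$, and put*

$$z=\bar\pi Kv,\qquad f=\pi Kv,\qquad \sigma=\frac{((M-\mu_jI)f,f)}{(A_jz,z)}.$$

*Then $\sigma\le s_{m,m}$. If $j<k$, then $\sigma\le t\,\omega_{k,m}$. If moreover $s_{m,m}<1/2$, then*

$$\frac{1-2\sigma}{(1-\sigma)^2}\,\frac{(v,z)^2}{(A_jz,z)}\ge\chi_{k,m}(1-q_{k,m}^2)\,(A_j^{-1}v,v).$$

Proof. As $j$ grows, the numerator of $\sigma$ increases and its denominator decreases. Hence $\sigma\le s_{m,m}$, and $\sigma\le\max\{s_{k,m},0\}\le s_{m,m}$ for $j<k$. Let $j<k$ and omit the subscripts $k,m$.

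Put $t_1=\|f\|^2/\|z\|^2$, and define $\eta,\eta',\eta_A\ge0$ by

$$\tanh\eta=\gamma,\qquad \tanh\eta'=\sin\angle(v,z),\qquad \exp(2\eta_A)=\kappa.$$

Since $\|v-2Kv/(a+b)\|\le\gamma\|v\|$, we have $\sin\angle(v,Kv)\le\gamma$. Also $\cos\angle(v,Kv)=\cos\angle(v,z)/\sqrt{1+t_1}$. Thus

$$\sqrt{1+t_1}\,\cosh\eta'\le\cosh\eta,$$

and in particular $t_1\le t$. The spectral bounds for $M$ give $-t_1\le\sigma\le\omega t_1$, which proves $\sigma\le t\omega$.

The next step is the Bauer-Householder form of the Kantorovich inequality [4]. Let $z'$ be the projection of $v$ onto $z$. A multiple $H$ of a reflection of $\bar\pi\mathcal E$, with $\|H\|=\tanh\eta'$, maps $v$ to $v-z'$. Then $B=I-H$ maps $v$ to $z'$ and has condition number at most $\exp(2\eta')$. The Kantorovich inequality for $B^{1/2}A_jB^{1/2}$ and the vector $B^{1/2}v$ yields

$$\frac{(v,z)^2}{(A_jz,z)(A_j^{-1}v,v)}\ge\frac1{\cosh^2(\eta'+\eta_A)}\ge\frac{1+t_1}{\cosh^2(\eta+\eta_A)}=(1+t_1)(1-q^2).$$

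The second inequality holds because $\cosh(x+\eta_A)/\cosh x$ is nondecreasing in $x$.

It remains to show that $(1+t_1)(1-2\sigma)/(1-\sigma)^2\ge\chi$. If $\sigma\le0$, both factors in the numerator are at least $1-\sigma$, so the expression is at least $1$. If $\sigma>0$, it is at least

$$\psi(\sigma)=\left(1+\frac\sigma\omega\right)\frac{1-2\sigma}{(1-\sigma)^2}.$$

This is a concave quadratic function of $1/(1-\sigma)$, equal to $1$ at $\sigma=0$ and at $\sigma=1/(2+\omega)$. It is therefore at least $1$ between these points and decreasing beyond them. □

### A.3 Auxiliary results for the Rayleigh-Ritz method

Estimates of the following kind are known (cf. [13, 14]). We prove the forms that we need.

**Lemma 2** *Let $X$ have $k$ orthonormal columns, with $X^TMX=\Theta=\operatorname{Diag}\{\theta_j\}$ in decreasing order. Let $R=[r_j]=MX-X\Theta$, $P=XX^T$, $E=\sum_{j<k}(\mu_j-\theta_j)$ and $g=\mu_{k-1}-\mu_k>0$. Let $\pi_k$ be the orthogonal projection onto $\mathcal I_k$, and $C$ the compression of $M$ to $\bar P\mathcal E$.*

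*(a) $\|P-\pi_k\|_F^2\le2E/g$ and $\|R\|_F\le2\|P-\pi_k\|_F$.*

*(b) If $2E<g$, then $\theta_jI-C\ge(g-2E)I$ and $E\le\sum_j((\theta_jI-C)^{-1}r_j,r_j)$.*

*(c) If $Y=[y_j]$ and $X^TY=0$, the sum of the Ritz values in the range of $X+Y$ is*

$$\operatorname{Tr}\Theta+\sum_j\big(2(r_j,y_j)-((\theta_jI-M)y_j,y_j)\big)+O\big(\|Y\|_F^3(\|R\|_F+\|Y\|_F)\big),$$

*with an absolute constant.*

Proof. (a) We have

$$E=\operatorname{Tr}(M\pi_k\bar P\pi_k)-\operatorname{Tr}(M\bar\pi_kP\bar\pi_k)\ge g\operatorname{Tr}(\bar\pi_kP)=\tfrac g2\|P-\pi_k\|_F^2.$$

The second bound follows from $\|R\|_F=\|\bar PMP-\bar\pi_kM\pi_k\|_F$.

(b) By the minimax principle, $\theta_j\ge\mu_j-E$ and $\operatorname{Tr}\Theta+\lambda_{\max}(C)\le\mu_0+\dots+\mu_k$. Hence $C\le(\mu_k+E)I$, which gives the first claim.

Choose $\nu$ with $C\le\nu I$ and $\Theta\ge\nu I$. Relative to $X$ and its orthogonal complement, let $\Pi_1,\Pi_2$ be the diagonal blocks of $\pi_k$ and $W=[w_j]$ its lower off-diagonal block. From $\pi_k^2=\pi_k$ we get $W^TW\le I-\Pi_1$ and $WW^T\le\Pi_2$. Therefore

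$$\begin{aligned}E&=\operatorname{Tr}\big((M-\nu I)(\pi_k-P)\big)\\&=2\operatorname{Tr}(R^TW)-\operatorname{Tr}\big((\Theta-\nu I)(I-\Pi_1)\big)-\operatorname{Tr}\big((\nu I-C)\Pi_2\big)\\&\le\sum_j\big(2(r_j,w_j)-((\theta_jI-C)w_j,w_j)\big).\end{aligned}$$

Now maximize over each $w_j$.

(c) Put $G=Y^TY$. The sum equals

$$\operatorname{Tr}\Theta+\operatorname{Tr}\big((I+G)^{-1}(R^TY+Y^TR+Y^TMY-G\Theta)\big),$$

and $\|(I+G)^{-1}-I\|_F\le\|Y\|_F^2$. □

### A.4 Auxiliary results related to theorem 1

Here $\epsilon=\epsilon_i$ is small, and all implied constants depend only on $b/a$ and $\Delta$. Let $x_j$ be the normalized Ritz vectors in $\mathcal I^i$, and put $\theta_j=\mu_j^i$, $r_j=r(x_j)$ and $v_j=\bar\pi r_j$. Let $z_j$ and $\sigma_j$ be the quantities of lemma 1 for $v=v_j$. Terms with $r_j=0$ are understood to be zero.

**Lemma 3** *Under the assumptions of theorem 1,*

$$E_k^i-E_k^{i+1}\ge\sum_{j<k}\frac{1-2\sigma_j}{(1-\sigma_j)^2}\frac{(v_j,z_j)^2}{(A_jz_j,z_j)}-O(\epsilon E_k^i),$$

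$$E_k^i\le\sum_{j<k}(A_j^{-1}v_j,v_j)+O(\epsilon E_k^i).$$

Proof. Subscripts $k$ and $m$ on $X$, $R$ and $P$ indicate the number of Ritz vectors taken. Lemma 2(a) gives

$$\|P_m-\pi\|=O(\epsilon),\qquad \|R_m\|_F=O(\epsilon),\qquad \|R_k\|_F^2=O(E_k^i).$$

Also $0\le\mu_j-\theta_j\le\epsilon^2$ for $j<m$. Since $P_mr_j=0$, we have $v_j=r_j+O(\epsilon\|r_j\|)$.

*The step sizes.* Fix $j<m$ with $r_j\ne0$, and put $d=Kr_j$, $\beta=(r_j,d)$ and $h=((\theta_jI-M)d,d)$. Then

$$h=(1-\sigma_j)(A_jz_j,z_j)+O(\epsilon\|r_j\|^2).$$

Since $\sigma_j<1/2$ and $\|z_j\|\ge\|v_j\|$, both $h$ and $\beta$ are bounded above and below by positive multiples of $\|r_j\|^2$. We have

$$\mu(x_j+\tau d)-\theta_j=\frac{2\beta\tau-h\tau^2}{1+2\tau(x_j,d)+\tau^2\|d\|^2}.$$

The maximum is positive, so it is attained at some $\tau_j\in(0,2\beta/h)$. The stationarity condition

$$\beta-h\tau_j=\big(\beta\|d\|^2+h(x_j,d)\big)\tau_j^2$$

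then gives

$$\tau_j=\frac{(v_j,z_j)}{(1-\sigma_j)(A_jz_j,z_j)}+O(\epsilon).\tag{12}$$

*The gain.* Write $[\tau_jKr_j]_{j<m}=X_mF+Z$ with $X_m^TZ=0$. Both $F$ and $Z$ have norm $O(\epsilon)$, and their first $k$ columns $F_k$, $Z_k$ have Frobenius norm $O(\|R_k\|_F)$. The subspace $\mathcal I^{i+1}$ contains the columns of $X_m+Z(I+F)^{-1}$. The first $k$ of these form $X_k+Y$, where, in the Frobenius norm,

$$Y=Z_k-Z(I+F)^{-1}F_k=[\tau_jz_j]_{j<k}+O(\epsilon\|R_k\|_F).$$

The minimax principle and lemma 2(c) give

$$E_k^i-E_k^{i+1}\ge\sum_{j<k}\big(2\tau_j(v_j,z_j)-\tau_j^2(A_jz_j,z_j)\big)-O(\epsilon E_k^i).$$

Substituting (12) proves the first inequality.

*The error.* Apply lemma 2(b) to $X_k$. The vector $y=A_j^{-1}v_j$ lies in $\bar\pi\mathcal E$, so $P_ky=O(\epsilon\|r_j\|)$ and

$$(\theta_jI-C)\bar P_ky=r_j+O(\epsilon\|r_j\|).$$

Since $(\theta_jI-C)^{-1}$ is bounded, $(\theta_jI-C)^{-1}r_j=y+O(\epsilon\|r_j\|)$. The second inequality follows. □

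### A.5 Auxiliary results related to theorem 2

Let $K=K_{\gamma,l}$ and put

$$A=\frac{\mu_{n-1}I-M}{\mu_{n-1}-\mu_l},\qquad \omega=\frac{\mu_0-\mu_{n-1}}{\mu_{n-1}-\mu_l}.$$

Thus $Au_l=u_l$, $Au_0=-\omega u_0$ and $s=t\omega$.

**Lemma 4** *For $e\ne0$ put $x=u_{n-1}+e$ and*

$$\delta=\frac{(Ax,x)}{\|x\|^2},\qquad r=(\delta I-A)x,\qquad d=r+\sqrt t\,(r,u_l)u_0,\qquad h=((A-\delta I)d,d).$$

*Scheme (4) maps $\mathcal I(e)$ to $\mathcal I(\Phi(e))$, where*

$$\Phi(e)=(I-A/\zeta)e,\qquad \zeta=\delta+\nu,$$

*and $\nu$ is the positive root of*

$$\nu^2-\frac h{\|r\|^2}\,\nu-\frac{\|d\|^2}{\|x\|^2}=0.\tag{13}$$

Proof. The first $n-1$ Ritz vectors are eigenvectors and do not move. The last is $x$, and its preconditioned residual is a multiple of $d$, which is orthogonal to $x$. The line search maximizes

$$\frac{2\tau\|r\|^2-h\tau^2}{\|x\|^2+\tau^2\|d\|^2}.$$

The two critical points are the reciprocals of the roots of (13), and the positive one is the maximizer. Modulo $u_0\in\mathcal I_{n-1}$, the new vector is $x+r/\nu=(\zeta I-A)x/\nu$. □

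**Lemma 5** *For every $l\ge n$, the conclusions of theorem 2(a) hold for $K_{\gamma,l}$ and $\mathcal I^0=\mathcal I(\xi u_l)$, with $s$ given by (9). If $s>1/2$, the map $-\Phi$ has a fixed point $\xi_*u_l\ne0$. For $s$ sufficiently close to $1/2$, its derivative along $u_l$ at this point lies in $(0,1)$.*

Proof. For $e=\xi u_l$ we have $\delta=\xi^2/(1+\xi^2)$, and

$$\frac h{\|r\|^2}=1-2\delta-t(1-\delta)(\omega+\delta),\qquad \frac{\|d\|^2}{\|x\|^2}=\delta(1-\delta)\big(1+t(1-\delta)\big).$$

So (13) says that $\zeta=\zeta(\delta)$ is the unique positive root of

$$F(\zeta,\delta)\equiv\zeta^2-\zeta+t(1-\delta)\big(\zeta(\omega+\delta)-\delta(1+\omega)\big)=0.$$

The iteration is $\xi\mapsto\xi(1-1/\zeta)$, and $E_n^i$ is a fixed multiple of $\delta$. Since $F(1,\delta)=s(1-\delta)^2>0$, we have $\zeta<1$, so $\xi$ never becomes zero. Moreover,

$$4F(\tfrac12,\delta)=2t(1-\delta)\big(\omega-(1+2\omega)\delta\big)-1.\tag{14}$$

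If $s\le1/2$, then (14) is negative for $0<\delta<1$, and so $\zeta>1/2$. Thus $|\xi|$ decreases strictly, and by continuity its limit is zero. As $\delta\to0$ we have $\zeta\to1-s$, which gives the stated ratio.

If $s>1/2$, then (14) is positive on an interval $[0,\delta_*)$ and has a zero with negative derivative at $\delta_*<\omega/(1+2\omega)$. For $0<\delta<\delta_*$ we have $\zeta<1/2$, so $|\xi|$ increases. Convergence to zero is therefore impossible.

At $\delta_*$ we have $\zeta=1/2$, which gives the fixed point. The derivative of $\xi\mapsto\xi(1/\zeta-1)$ there is

$$1-8\zeta'(\delta_*)\delta_*(1-\delta_*),\qquad \zeta'=-F_\delta/F_\zeta>0.$$

As $s\downarrow1/2$, we have $\delta_*\to0$ and $F_\zeta\to1/2$. Hence this derivative tends to $1$ from below. □

**Lemma 6** *The assertion of theorem 2(b) holds.*

Proof. Take $l=N-1$. By (10) we can choose $\gamma'<\gamma$ so that the overshoot (9) of $K'=K_{\gamma',l}$ is only slightly above $1/2$. Since $\mu_{n-2}>\mu_{n-1}$, we can also ensure that

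$$s_{n-1,n-1}=\frac{\gamma'^2}{1-\gamma'^2}\,\frac{\mu_0-\mu_{n-2}}{\mu_{n-2}-\mu_{N-1}}<\frac12.\tag{15}$$

At the fixed point of lemma 5 the Jacobian of $-\Phi$ is triangular. One eigenvalue lies in $(0,1)$. The others are $2\alpha-1$, where $\alpha\in(0,1)$ runs over the remaining eigenvalues of $A$ on $\mathcal I_n^\perp$. Since $\Phi$ is odd, $\{\pm\xi_*u_l\}$ is an attracting cycle of $\Phi$. It therefore has a bounded open neighbourhood $U$ with $0\notin\overline U$ and $\Phi(\overline U)\subset U$.

Let $\mathcal O$ be the set of subspaces for which $E_{n-1}<\epsilon$ and the projection of the last Ritz vector onto $\mathcal I_{n-1}^\perp$ is a multiple of $u_{n-1}+e$ with $e\in U$. For small $\epsilon$ this set is open and nonempty, and its last Ritz values are bounded away from $\mu_{n-1}$.

We show that $\mathcal O$ is invariant for all $K$ near $K'$. By (15) and theorem 1 with $k=m=n-1$, the inequality $E_{n-1}<\epsilon$ is preserved. By lemma 2(a), the leading $n-1$ Ritz vectors span a subspace within $O(\sqrt\epsilon)$ of $\mathcal I_{n-1}$, both before and after the step. The new last Ritz vector is the component of $\hat u_{n-1}$ orthogonal to the new leading Ritz vectors.

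When the residual is nonzero, the line search depends continuously on the vector and on $K$, because its $2\times2$ problem has simple eigenvalues. Hence the new value of $e$ tends to $\Phi(e)$, uniformly on $\overline U$, as $\epsilon\to0$ and $K\to K'$. Since $\Phi(\overline U)$ is a compact subset of $U$, invariance follows. □

### A.6 Auxiliary results related to theorem 3

Now $l=n$, and constants may depend on the problem and on $\gamma$. Let $1=\alpha_1<\dots<\alpha_p=\kappa$ be the distinct eigenvalues of $A$ on $\mathcal I_n^\perp$, and let $e_j$ be the components of $e$ in the corresponding eigenspaces. Put

$$y_j=\alpha_j^2\|e_j\|^2,\qquad |y|=\sum_jy_j,\qquad w=y/|y|.$$

The *direction* $w$ lies in the closed probability simplex $\Sigma$. Let $\beta_1=1-s$ and $\beta_j=\alpha_j$ for $j\ge2$, and define

$$\rho(w)=\sum_j\beta_jw_j\in J\equiv[1-s,\kappa].$$

The quantities in lemma 4 are

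$$\|x\|^2=1+\sum_j\frac{y_j}{\alpha_j^2},\qquad \delta=\frac1{\|x\|^2}\sum_j\frac{y_j}{\alpha_j},\qquad \|r\|^2=\delta^2+\sum_jy_j\Big(1-\frac\delta{\alpha_j}\Big)^2,$$

$$h=-\delta^3+\sum_jy_j(\alpha_j-\delta)\Big(1-\frac\delta{\alpha_j}\Big)^2-t(\omega+\delta)(1-\delta)^2y_1,$$

and $\|d\|^2=\|r\|^2+t(1-\delta)^2y_1$. Here we have used that $\mu_n$ is simple. By (13), the iteration is $y^{i+1}=Ty^i$, where

$$(Ty)_j=y_j\Big(1-\frac{\alpha_j}{\zeta(y)}\Big)^2,\qquad \zeta(y)=\rho(w)+|y|\,\Xi(|y|,w),\tag{16}$$

and $\Xi$ is smooth for small $|y|\ge0$ and all $w\in\Sigma$.

We shall show that $T$ nearly preserves the measure

$$d\mathfrak m=\sqrt{w_1w_p}\ \prod_j\frac{dy_j}{y_j}$$

on $(0,\infty)^p$. This forces the long steps to occur sufficiently often. The partial fraction argument in the next lemma is the one behind Boole's measure preserving transformation [1]. Jacobians in logarithmic coordinates are also used, for cyclic steepest descent, in [7].

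**Lemma 7** *For $w$ in the interior of $\Sigma$, the function*

$$f_w(z)=\sum_jw_j\frac{\beta_j-z}{(\alpha_j-z)^2}$$

*has exactly $p$ zeros $z_1,\dots,z_p$, all in $J$. The numbers*

$$g_k=\frac1{|(z_k-1)(\kappa-z_k)f_w'(z_k)|}$$

*sum to $1$. If $\mathcal B\phi(w)=\sum_kg_k\phi(z_k)$, then for every affine function $\ell$ that is positive on $J$,*

$$\mathcal B(1/\ell)(w)=\Big(\sum_jw_j\,\frac{\ell(\beta_j)\ell(1)\ell(\kappa)}{\ell(\alpha_j)^2}\Big)^{-1}.\tag{17}$$

Proof. We have

$$D(z)\equiv(z-1)(\kappa-z)f_w(z)=z+\text{const}+\frac{s(\kappa-1)w_1}{1-z}+\sum_{1<j<p}\frac{(\alpha_j-1)(\kappa-\alpha_j)w_j}{\alpha_j-z}.$$

This function increases from $-\infty$ to $+\infty$ on each of the $p$ intervals determined by its poles. It therefore has $p$ simple zeros. They are the zeros of $f_w$, because $D(\kappa)\ne0$. Each of them is a weighted mean of the $\beta_j$, and so lies in $J$.

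Partial fractions give $1/D(z)=\sum_kg_k/(z-z_k)$. Letting $z\to\infty$ shows that $\sum_kg_k=1$, which also proves (17) for constant $\ell$. For other $\ell$, evaluate the expansion at the zero of $\ell$. □

Formula (17) extends $\mathcal B(1/\ell)$ continuously to $\Sigma$.

**Lemma 8** *Let $\vartheta<1/6$, and let $\Pi$ be a probability measure on $\Sigma$ such that*

$$\int\frac{d\Pi}{\ell(\rho)}=\int\mathcal B(1/\ell)\,d\Pi\tag{18}$$

*for all affine $\ell$ positive on $J$. Then, for $0\le z\le1-2s$,*

$$\int\frac{d\Pi}{\rho-z}\ge\sqrt{\frac{1-6\vartheta}{(1-z)(\kappa-z)}}.$$

Proof. Put $x_j=(\alpha_j-1+s)/(\kappa-1+s)$. Since $\vartheta=s/(\alpha_2-1)$, we have $x_1\le\vartheta x_j\le\vartheta$ for $j\ge2$. For $R>0$ let $\ell_R$ be affine with $\ell_R(1-s)=1$ and $\ell_R(\kappa)=R$. Define

$$c=\ell_R(1)=1+x_1(R-1),\qquad R'=\frac{c^2}R,\qquad H(R)=\sqrt R\int\frac{d\Pi}{\ell_R(\rho)}.$$

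For $\ell=\ell_R$, the coefficient of $w_j$ in (17) equals $(R/c)\ell_{R'}(\beta_j)$ when $j=1$ or $j=p$. For $1<j<p$ it does not exceed this value provided that

$$RR'\le(1-x_j+x_jR)(1-x_j+x_jR'),$$

or equivalently

$$(R-1)\big(x_j(1-R')-x_1(1+c)\big)\ge0.\tag{19}$$

Thus (18) gives $H(R)\ge H(R')$ whenever (19) holds for all $1<j<p$. We check (19) using the identity

$$1-R'=(1-1/R)\big(1-x_1(1+c)\big).$$

- If $R<1$, then $c<1$ and $1<R'<1/R$. Both factors in (19) are negative, so it holds.
- If $1-1/R\ge6\vartheta$ and $c\le2$, then $1-R'\ge3\vartheta$, so (19) holds. Also $R^{-(1-2x_1)}\le R'<1$, because $c\ge R^{x_1}$.

Start from $R>1$ with $c\le2$. As long as $1-1/R\ge6\vartheta$, two steps lead to $R''$ with $1<R''\le R^{1-2x_1}$ and $H(R)\ge H(R'')$. The condition $c\le2$ is preserved. After finitely many steps we reach $R_*>1$ with $1/R_*>1-6\vartheta$. Since $\ell_{R_*}\le R_*$ on $J$,

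$$H(R)\ge H(R_*)\ge R_*^{-1/2}\ge\sqrt{1-6\vartheta}.$$

Finally, take $\ell_R(\rho)=(\rho-z)/(1-s-z)$. Then $c\le2$ for $z\le1-2s$, and

$$H(R)=\sqrt{(1-s-z)(\kappa-z)}\int\frac{d\Pi}{\rho-z}.\qquad\square$$

For small $\eta>0$ let

$$G_\eta=\Big\{y\in(0,\infty)^p:\ |y|\le\eta^4,\ \min_j|\zeta(y)-\alpha_j|\ge\eta\Big\}.$$

**Lemma 9** *For all sufficiently small $\eta$, every positive Lipschitz function $\phi$ on $J$ and every measurable $\Psi\ge0$,*

$$\int_{G_\eta}\phi(\rho)\,(\Psi\circ T)\,d\mathfrak m\le(1+C_\phi\eta)\int(\mathcal B\phi)\,\Psi\,d\mathfrak m.$$

Proof. Fix $y'$ with direction $w'$, and put

$$Y_j(z)=y_j'(1-\alpha_j/z)^{-2},\qquad S(z)=\sum_j\frac{w_j'}{(\alpha_j-z)^2}.$$

The direction of $Y(z)$ is $W_j(z)=w_j'/((\alpha_j-z)^2S(z))$. Let

$$\Gamma(z)=\rho(W(z))-z=\frac{f_{w'}(z)}{S(z)},\qquad \tilde\Gamma(z)=\zeta(Y(z))-z.$$

The preimages of $y'$ are the points $Y(z)$ with $\tilde\Gamma(z)=0$. In the coordinates $\log y_j$, the derivative of $T$ is the identity plus a matrix of rank one, and its determinant is $-\tilde\Gamma'(z)$. By the change of variables formula, it suffices to show that this determinant does not vanish on $G_\eta$ and that

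$$\sum\frac{\phi(\rho(W(z)))}{|(z-1)(\kappa-z)S(z)\tilde\Gamma'(z)|}\le(1+C_\phi\eta)\,\mathcal B\phi(w'),\tag{20}$$

where the sum is over the zeros of $\tilde\Gamma$ with $Y(z)\in G_\eta$.

Let $z_*$ be such a zero. For $|z-z_*|\le\eta/2$, the first two derivatives of $\log Y_j$ are $O(\eta^{-1})$ and $O(\eta^{-2})$. Hence $|Y|=O(\eta^4)$ there, and by (16)

$$\tilde\Gamma-\Gamma=O(\eta^4),\qquad \tilde\Gamma'-\Gamma'=O(\eta^3),\qquad \Gamma''=O(\eta^{-2}),\qquad S'/S=O(\eta^{-1}).$$

In particular $\Gamma(z_*)=O(\eta^4)$, and

$$\Gamma'(z_*)=\frac{f_{w'}'}S-\Gamma\frac{S'}S=1+\frac{2sW_1}{z_*-1}+O(\eta^3).$$

If $z_*<1$, the bound $\rho(W)\ge1-sW_1$ gives $\eta\le1-z_*\le sW_1+O(\eta^4)$. So $|\Gamma'(z_*)|\ge1/2$ on either side of $1$.

It follows that both $\Gamma'$ and $\tilde\Gamma'$ equal $\Gamma'(z_*)(1+O(\eta))$ for $|z-z_*|\le\eta^3$. Thus $\Gamma$ has a zero $z_k$ within $O(\eta^4)$ of $z_*$, while $\tilde\Gamma$ has no other zero in this interval. Distinct $z_*$ therefore give distinct $z_k$. Since $S\Gamma'=f_{w'}'$ at $z_k$, the term of (20) belonging to $z_*$ is $g_k\phi(z_k)(1+O(\eta))$. □

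**Lemma 10** *Let $R\ge1$ and $B_R=\{y:\max_j|\log y_j|\le R\}$. Then $\mathfrak m(B_R)\le(2R)^p$, and for small $\eta$*

$$\mathfrak m\{y\in B_R:\ |y|\le\eta^4,\ y\notin G_\eta\}\le CR^p\eta^{1/4}.$$

Proof. In logarithmic coordinates the density of $\mathfrak m$ is at most $1$, and it is at most $\eta^{1/4}$ where $w_1w_p\le\sqrt\eta$. On the set in question, $|\rho-\alpha_j|\le2\eta$ for some $j$. Also

$$\frac{\partial\rho}{\partial\log y_1}=-w_1(\rho-\beta_1)\le-(\kappa-1)w_1w_p.$$

So $\rho$ is monotone along every line parallel to the first logarithmic axis. The part of the set with $w_1w_p>\sqrt\eta$ therefore meets each such line in a set of length $O(\sqrt\eta)$. □

**Lemma 11** *Under the assumptions of theorem 3, the following hold with probability tending to $1$ as $\varrho\to0$: $|y^i|\to0$, $i^{-1}\log w_1^i\to0$, and every weak limit of the empirical measures of $w^0,\dots,w^{i-1}$ satisfies (18).*

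Proof. The law of $y^0/\varrho^2$ is absolutely continuous and independent of $\varrho$. After discarding an event of arbitrarily small probability, we are left with an event $\Omega_0$ on which $y^0/\varrho^2$ lies in a compact subset of $(0,\infty)^p$ and has bounded density. Since $\mathfrak m$ is invariant under dilations, the law of $y^0$ restricted to $\Omega_0$ is at most $C\mathfrak m$, with $C$ independent of $\varrho$.

By theorem 1 there is $\lambda<1$ such that, on $\Omega_0$ and for small $\varrho$,

$$|y^i|\le\eta_i^4\equiv C\varrho^2\lambda^i.$$

Let $\Omega_i\subset\Omega_0$ be the event that $y^k\in G_{\eta_k}$ for all $k<i$. By (16), on $\Omega_i$ we have $y^i\in B_{R_i}$ with $R_i=C(i+1)\log(1/\eta_i)$. This grows only polynomially in $i$.

The sum $\sum_i\eta_i$ is bounded uniformly in small $\varrho$. Hence lemma 9 with $\phi=1$ shows inductively that the law of $y^i$ restricted to $\Omega_i$ is at most $C\mathfrak m$, uniformly in $i$ and $\varrho$. Put $\Omega_\infty=\bigcap_i\Omega_i$. By lemma 10,

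$$\mathbb P(\Omega_0\setminus\Omega_\infty)\le C\sum_iR_i^p\eta_i^{1/4}\to0\qquad(\varrho\to0).$$

It remains to prove the last two assertions almost surely on $\Omega_\infty$.

The factor $\sqrt{w_1}$ in $\mathfrak m$ gives

$$\mathbb P\big(\Omega_i\cap\{\log w_1^i<-\sqrt i\}\big)\le CR_i^p\exp(-\sqrt i/2).$$

These bounds are summable, so $i^{-1}\log w_1^i\to0$ by the Borel-Cantelli lemma.

Now fix $\psi=1/\ell$ and put

$$V_i=\sum_{k<i}\big(\psi(\rho(w^k))-\mathcal B\psi(w^{k+1})\big).$$

The operator $\mathcal B$ is an average and $\psi$ is bounded. Hoeffding's lemma therefore gives, for real $\theta$,

$$\mathcal B(\exp(\theta\psi))\le\exp(\theta\,\mathcal B\psi+C_\psi\theta^2).$$

Apply lemma 9 at each step with $\phi=\exp(\theta\psi)$, including the factor $\exp(-\theta\,\mathcal B\psi)$ in $\Psi$. By induction, the law of $y^i$ restricted to $\Omega_i$ and weighted by $\exp(\theta V_i)$ is at most $C_{\theta,\psi}\exp(C_\psi\theta^2i)\,\mathfrak m$. It is supported in $B_{R_i}$, so

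$$\mathbb E\big[\mathbf 1_{\Omega_i}\exp(\theta V_i)\big]\le C_{\theta,\psi}(2R_i)^p\exp(C_\psi\theta^2i).$$

For any $\epsilon>0$, Markov's inequality with $\theta=\pm\epsilon/(2C_\psi)$ shows that the probabilities $\mathbb P(\Omega_i\cap\{|V_i|>\epsilon i\})$ are summable. Hence $V_i/i\to0$ almost surely on $\Omega_\infty$, simultaneously for all $\ell$ with rational coefficients. Every weak limit of the empirical measures satisfies (18) for these $\ell$, and by continuity for all $\ell$. □
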